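\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\title{Sequential Kernel Herding on Histories:\\ A Doubly Logarithmic Threshold for Particle Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particle filters that integrate out a static parameter are known to degenerate. With standard resampling, the number of particles must grow linearly with the horizon $T$ even in simple examples. In this paper, we determine how much of this growth is unavoidable. We equip sequential kernel herding with a kernel on particle histories, a higher-order Fisher kernel, for which the Bayes update preserves exact quadrature. For every regular finite-state hidden Markov model, the resulting unbiased filter tracks the posterior and the evidence, and samples the entire hidden trajectory, with $O((\log\log T)^{d_*})$ particles. Here $d_*$ is the rank of a missing-information matrix, and is at most the dimension of the parameter. This order is optimal for each such model: with $o((\log\log T)^{d_*})$ particles, the ratio of estimated to true evidence tends to zero for every unbiased particle filter. Even a biased filter needs order $(\log\log T)^{d_*/2}$ particles to sample the trajectory. Our error bound also covers continuous state spaces.
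\end{abstract}

\section{Introduction}

We study how many particles a filter needs when the model contains an unknown constant. Consider a state-space model with a static parameter $\theta\in\Theta\subset\R^d$:
\begin{equation}\label{eq:ssm}
\theta\sim\Pi;\qquad x_t\,|\,\theta,x_{1:t-1}\sim p_\theta(x_t|x_{t-1});\qquad y_t\,|\,\theta,x_{1:t}\sim p_\theta(y_t|x_t).
\end{equation}
The states $x_t\in\X$ are hidden, $x_0$ is fixed, and the $y_t$ are observed. The parameter can be a sensor bias, the position of a landmark, or an unknown transition matrix. A standard approach is to sample state trajectories and to integrate $\theta$ out conditionally on each of them. This Rao-Blackwellized filter is also known as particle learning \citep{Storvik2002,Fearnhead2002,Carvalho2010}.

Its weakness is \emph{path degeneracy}. The conditional law of $\theta$ depends on the whole trajectory, and repeated resampling leaves all particles with the same distant past. Under multinomial resampling, the estimate of an additive statistic from $N$ trajectories has asymptotic variance of order at least $T^2/N$ \citep{Poyiadjis2011}, whereas the posterior variance of such a statistic is typically of order $T$. \citet{Chopin2010} compute in a simple example that $N$ must be proportional to $T$, and they report unreliable evidence estimates for mixtures. The usual remedies change the type of algorithm, by revisiting old data \citep{Chopin2013} or by perturbing the parameter \citep{Crisan2018}. See \citet{Kantas2015} for a survey.

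\citet{LLB2015} proposed to choose the particles by kernel quadrature. Their \emph{sequential kernel herding} (SKH) performed well in a Rao-Blackwellized localization problem with static unknowns. However, their kernel sees only the current state, and their error bound can grow exponentially with $T$. They left open which kernel should be used on particle histories, and what it would achieve.

\paragraph{Contributions.}
We answer this question for the model~\eqref{eq:ssm}. We give a kernel on histories whose quadrature error is incurred only once each time $t$ doubles, and is exponentially small in the order of the kernel (Theorem~\ref{thm:error}). On a finite state space, $O((\log\log T)^{d_*})$ particles then suffice (Theorem~\ref{thm:count}). We prove a matching lower bound for every regular model and every unbiased particle filter, whatever its proposal, resampling rule or computing power (Theorem~\ref{thm:unbiased}). A second lower bound covers biased and deterministic filters (Theorem~\ref{thm:any}). Degeneracy is thus inevitable, but $N$ particles can postpone it for a time that is doubly exponential in $N^{1/d_*}$.

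\section{Quadrature rules on particle histories}

\subsection{Exact and unbiased quadrature}

Let $\kappa$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$ and feature map $\Phi$. The mean element of a finitely supported measure $\nu$ is $\mu(\nu):=\int\Phi\,d\nu$. Given a target $\tilde\nu=\sum_i c_i\delta_{x^{(i)}}$ with $c_i>0$, Frank-Wolfe quadrature \citep{Bach2012} seeks a sparse positive $\nu$ with small $\|\mu(\nu)-\mu(\tilde\nu)\|_{\mathcal H}$. When the features span a space of low dimension, some sparse $\nu$ has error zero. We will need one that is also \emph{unbiased}.

Algorithm~\ref{alg:reduce} finds such a measure. It is Carath\'eodory reduction, as used for cubature by \citet{Litterer2012} and for kernel quadrature by \citet{Hayakawa2022}, with the random step of the cube method \citep{Deville2004}.

\begin{algorithm}[ht]
\caption{$\mathrm{Reduce}(\tilde\nu,\kappa)$: exact unbiased quadrature}\label{alg:reduce}
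\begin{algorithmic}[1]
\While{the vectors $\Phi(x^{(i)})$ with $c_i>0$ are linearly dependent}
\State Choose $w\neq0$, supported on these indices, with $\sum_i w_i\Phi(x^{(i)})=0$.
\State Let $\gamma_\pm$ be the largest numbers such that $c\pm\gamma_\pm w\ge0$.
\State Replace $c$ by $c+\gamma_+w$ with probability $\gamma_-/(\gamma_++\gamma_-)$, and by $c-\gamma_-w$ otherwise.
\EndWhile
\State \textbf{Return} $\nu=\sum_i c_i\delta_{x^{(i)}}$.
\end{algorithmic}
\end{algorithm}

Suppose that some function in $\mathcal H$ is positive on the support of $\tilde\nu$. Then $w$ has entries of both signs, so $0<\gamma_\pm<\infty$. Each iteration removes an atom, keeps the mean element, and preserves $c$ in expectation. The output therefore satisfies
\begin{equation}\label{eq:reduce}
\mu(\nu)=\mu(\tilde\nu),\qquad \E[\nu]=\tilde\nu,
\end{equation}
and the feature vectors of its atoms are linearly independent.

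\subsection{A higher-order Fisher kernel}

Transition densities are taken with respect to a finite measure $\lambda$ on $\X$, which is the counting measure when $\X$ is finite. Observation densities are taken with respect to a $\sigma$-finite measure $dy$. For a trajectory $x=x_{1:t}$, we write the complete-data likelihood as
\[
f_\theta(x):=\prod_{v=1}^t p_\theta(x_v|x_{v-1})\,p_\theta(y_v|x_v).
\]
Given a finite set $\A\subset\Theta$ of \emph{anchors} and an order $n$, we define
\begin{equation}\label{eq:kernel}
\kappa_t(x,x'):=\one\{x_t=x'_t\}\sum_{a\in\A}\ \sum_{|\alpha|\le n}\partial^\alpha f_a(x)\,\partial^\alpha f_a(x'),
\end{equation}
where the derivatives are in the parameter. For one anchor and $n=1$, this is a reweighted form of the Fisher kernel of \citet{Jaakkola1998}. The terms with $\alpha=0$ supply the positive function that Algorithm~\ref{alg:reduce} needs.

Let $\mu_t$ be the mean map of $\kappa_t$, and let $\one_\xi$ be the indicator that a trajectory ends at $\xi$. A finitely supported signed measure $\nu$ has $\mu_t(\nu)=0$ exactly when, for every $\xi$, the function $\theta\mapsto\nu(\one_\xi f_\theta)$ and its derivatives up to order $n$ vanish on $\A$. For any finitely supported $\lambda'$ on $\X$, we have
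\[
(\nu\otimes\lambda')(\one_{\xi'}f_\theta)=\lambda'(\{\xi'\})\,p_\theta(y_{t+1}|\xi')\sum_\xi p_\theta(\xi'|\xi)\,\nu(\one_\xi f_\theta).
\]
The Leibniz rule then shows that, as long as $\A$ and $n$ are unchanged,
\begin{equation}\label{eq:invariance}
\mu_t(\nu)=0\quad\Longrightarrow\quad\mu_{t+1}(\nu\otimes\lambda')=0.
\end{equation}
Exact quadrature thus stays exact through any number of filtering steps. The case $n=1$ is the closure property behind forward smoothing of the score \citep{DelMoral2010}.

\section{Sequential kernel herding on histories}

\subsection{Sequential Monte Carlo with a static parameter}

The likelihood is $L_t(\theta):=\lambda^{\otimes t}(f_\theta)$, the evidence is $Z_t:=\int L_t\,d\Pi$, and the posterior is $\Pi_t:=L_t\Pi/Z_t$. Let $u=(u_1,u_2,\dots)$ be independent random seeds, independent of the model.

A \emph{particle filter with $N$ particles} holds at most $N$ trajectories in $\X^t$ at time $t$. They are measurable functions of $(y_{1:t},u_{1:t})$, and each extends a trajectory held at time $t-1$. We place no limit on computation or on auxiliary memory.

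The filter is \emph{unbiased} if it also holds a nonnegative measure $\nu_t$ on its trajectories, again a function of $(y_{1:t},u_{1:t})$, such that
\begin{equation}\label{eq:unbiased}
\E_{u_t}[\nu_t]=\nu_{t-1}\otimes\lambda\qquad\text{for all }y_{1:t},\,u_{1:t-1}.
\end{equation}
Here $\nu_0$ is the unit mass on the empty trajectory. The estimates of such a filter are
\[
\hat L_t(\theta):=\nu_t(f_\theta),\qquad \hat Z_t:=\int\hat L_t\,d\Pi,\qquad \hat\Pi_t:=\hat L_t\Pi/\hat Z_t .
\]
The usual unnormalized weight of a particle $x$ is $\nu_t(\{x\})\int f_\theta(x)\,\Pi(d\theta)$. Condition~\eqref{eq:unbiased} holds for any importance proposal combined with any unbiased resampling step. It covers particle learning, the resampling of \citet{Fearnhead2003}, and randomized sequential quasi-Monte Carlo \citep{Gerber2015}.

We measure the error by
\[
e_t:=\frac1{Z_t}\int|\hat L_t-L_t|\,d\Pi .
\]
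This bounds both $|\hat Z_t/Z_t-1|$ and the total variation distance between $\hat\Pi_t$ and $\Pi_t$. The filter also yields a joint sample $(\theta^*,x^*_{1:T})$, drawn from $\Pi(d\theta)\nu_T(dx)f_\theta(x)/\hat Z_T$.

\subsection{The algorithm}

To extend the trajectories we use \emph{node rules} $\lambda_1,\lambda_2,\dots$. These are independent nonzero random positive measures on $\X$, each with at most $K$ atoms and with mean $\lambda$. On a finite state space we take $\lambda_t=\lambda$ and $K=|\X|$.

Algorithm~\ref{alg:skh} divides time into epochs of doubling length. At the start of each epoch, it draws an anchor from its own posterior approximation. A fixed finite set $\A_*\subset\Theta$ of further anchors covers the early epochs, when the posterior is still wide.

\begin{algorithm}[ht]
\caption{SKH on histories}\label{alg:skh}
\begin{algorithmic}[1]
\Statex \textbf{Input:} orders $n_0,n_1,\dots$; fixed anchors $\A_*$; node rules $\lambda_t$. Let $t_k:=2^k-1$.
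\For{$k=0,1,2,\dots$}
\State Draw $a_k\sim\hat\Pi_{t_k}$. Use $\A=\A_*\cup\{a_k\}$ and $n=n_k$ in the kernel~\eqref{eq:kernel}.
\For{$t=t_k+1,\dots,t_{k+1}$}
\State Observe $y_t$ and set $\nu_t:=\mathrm{Reduce}(\nu_{t-1}\otimes\lambda_t,\ \kappa_t)$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

By~\eqref{eq:reduce}, this is an unbiased particle filter. In epoch $k$ it holds at most $K(|\A_*|+1)\binom{n_k+d}{d}$ particles. Given the features, a reduction costs a number of operations polynomial in this bound. If $f_\theta$ has a fixed-dimensional additive sufficient statistic, a particle needs only its weight, its last state and this statistic, and no observation is read twice.

\subsection{Convergence theory}

We call the model \emph{regular} if its densities are positive and the following conditions hold.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item \emph{Prior.} The set $\Theta$ is compact and convex, and $\Pi$ has a Lebesgue density that is bounded above and away from zero on $\Theta$.
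\item \emph{Smoothness.} There are $b>0$ and a function $H\ge1$ with the following properties. For all $x,x',y$, the functions $\log p_\theta(x'|x)$ and $\log p_\theta(y|x)$ extend holomorphically in $\theta$ to the complex $b$-neighborhood of $\Theta$. Their derivatives of orders one to three have norm at most $H(y)$ there. Finally, $\sup_{\theta\in\Theta,\,x}\int e^{bH(y)}p_\theta(y|x)\,dy<\infty$.
\item \emph{Mixing given $\theta$.} We have $\inf_{\theta,x,x'}p_\theta(x'|x)>0$.
\item \emph{Identifiability.} For some $l$, there is a bounded vector-valued function $g(y_{1:l})$ whose stationary mean $G(\theta)$ satisfies $|G(\theta)-G(\theta')|\ge|\theta-\theta'|$ on $\Theta$.\footnote{This holds if the stationary law of $y_{1:l}$ determines $\theta$ and has nonsingular Fisher information. Each difference quotient and each directional derivative of $G$ is then nonzero for some bounded scalar $g$. By compactness finitely many such $g$ suffice, and we stack and rescale them.}
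\end{enumerate}

The exponent in our results comes from the information that one hidden state adds to everything else. Let
\[
\psi_v(\theta):=\log p_\theta(x_v\,|\,x_{v-1},x_{v+1},y_v),\qquad
\Sigma(\theta):=\E^{\mathrm{stat}}_\theta\big[\nabla\psi_v(\theta)\nabla\psi_v(\theta)^\top\big],
\]
where the mean is under the stationary model with parameter $\theta$. We set
\[
d_*:=\max_{\theta\in\Theta}\operatorname{rank}\Sigma(\theta)\le d .
\]

Below, $\Pb$ and $\E$ refer to the model~\eqref{eq:ssm}, including the prior, together with the seeds. Let $L^\circ_T(\theta):=(\lambda_1\otimes\dots\otimes\lambda_T)(f_\theta)$ and
\[
\Gamma_T:=\E\,\big|L^\circ_T(\theta)/L_T(\theta)-1\big| .
\]
This is the error that the node rules would make if $\theta$ were known. It is zero when $\X$ is finite. The proofs of all four theorems are in the supplementary material.

\begin{theorem}[Error of SKH on histories]\label{thm:error}
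For a regular model there are $\delta_0,c,C>0$ with the following property. Suppose that every point of $\Theta$ is within distance $\delta_0$ of $\A_*$. Then, for all orders $n_k$, all node rules and all $T$, Algorithm~\ref{alg:skh} satisfies
\[
\E[e_T]\le\epsilon_T:=\Gamma_T+C\sum_{0\le k\le\log_2T}e^{-cn_k}.
\]
Moreover, $\Pb(\max_{t\le T}e_t>\eta)\le\epsilon_T/\eta$ for all $\eta>0$, and the law of $(\theta^*,x^*_{1:T},y_{1:T})$ is within $\epsilon_T$ in total variation of the law of $(\theta,x_{1:T},y_{1:T})$.
\end{theorem}

\begin{theorem}[Doubly logarithmic number of particles]\label{thm:count}
Suppose in addition that $\X$ is finite. Almost surely, Algorithm~\ref{alg:skh} holds at most $|\X|(|\A_*|+1)\binom{n_k+d_*}{d_*}$ particles in epoch $k$. Consequently, for every $\epsilon\in(0,1/2]$ there is a choice of orders for which $\epsilon_T\le\epsilon^2$ for all $T$,
\[
\Pb\Big(\sup_{t\ge1}e_t>\epsilon\Big)\le\epsilon,
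\]
and the number of particles at time $t$ is at most $C\big(\log\log(t+2)+\log(1/\epsilon)\big)^{d_*}$. The constant $C$ depends only on the model and on $|\A_*|$.
\end{theorem}

Taking $\epsilon=1/\log T$, we see that $O((\log\log T)^{d_*})$ particles make the posterior, the evidence and the sampled trajectory all asymptotically exact. No unbiased filter can improve on this order.

\begin{theorem}[Matching lower bound]\label{thm:unbiased}
Consider a regular model with $d_*\ge1$. For each $T$, take any unbiased particle filter with $N_T$ particles, where $N_T=o((\log\log T)^{d_*})$. Then $\hat Z_T/Z_T\to0$ in probability.
\end{theorem}

Optimized particle sets, such as those of the original SKH, need not be unbiased. Our last result uses only the fact that a particle filter never revises its past.

\begin{theorem}[Lower bound for all particle filters]\label{thm:any}
Consider a regular model with $d_*\ge1$. For each $T$, take any particle filter with $N_T=o((\log\log T)^{d_*/2})$ particles. Let $x^*_{1:T}$ be one of its final trajectories, selected by any function of $(y_{1:T},u)$. Then the total variation distance between the laws of $(x^*_{1:T},y_{1:T})$ and $(x_{1:T},y_{1:T})$ tends to one.
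\end{theorem}

The two logarithms have separate origins. The posterior contracts by a constant factor when $t$ doubles, so there are about $\log T$ scales to handle. At each scale, the loss with $N$ particles is exponentially small in $N^{1/d_*}$. Theorem~\ref{thm:any} reflects the law of the iterated logarithm: at some scales $\theta$ lies of order $\sqrt{\log\log T}$ standard deviations from its estimate, and a suitable trajectory must already be present.

We know of no earlier doubly logarithmic upper bound, and of no earlier matching lower bound, for this problem. The closest lower bound is that of \citet{Golowich2026}. They construct generation problems with an imperfect reward model on which every myopic particle method needs nearly logarithmically many particles. Our bounds hold for each fixed regular model. The proofs borrow three devices. The first is the extended target distribution of particle MCMC \citep{Andrieu2010}. The second is the comparison of a low-rank moment matrix with a positive definite one, which \citet{Ma2024} use to bound the approximation of a single Gaussian mixture. The third is the conditioning on alternate sites of \citet{Besag1974}.

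\section{Examples}

\paragraph{Sensor bias under switching.}
Let $x_t$ be a finite chain with known positive transitions, and let $y_t\sim\mathcal N(\theta+m(x_t),\Id)$, with a uniform prior on a cube. The model is regular, with $H(y)=C(1+|y|)$ and $g(y)=C\tanh(y)$ applied coordinatewise. Here $d_*$ is the dimension of the affine span of $m(\X)$. With two distinct offsets, the optimal number of particles has order $\log\log T$ in every dimension $d$.

\paragraph{A Gaussian hidden Markov model.}
Take two states with unknown means, variances and transition probabilities. Use a uniform prior on a compact box on which the means are separated, the variances are positive and the transition probabilities lie in $(0,1)$. Condition (R2) holds with $H(y)=C(1+y^2)$. Condition (R4) holds with $l=2$, because distinct Gaussian densities and their first derivatives in mean and variance are linearly independent. The conditional log-odds of $x_v\in\{0,1\}$ have the form $\beta_1(x_{v-1}+x_{v+1})+\beta_2+\beta_3y_v+\beta_4y_v^2$, and the map $\theta\mapsto\beta$ has rank four. Thus $d=6$ and $d_*=4$.

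\paragraph{Continuous states.}
Let $\X$ be the $m$-dimensional torus, and let $\lambda_t$ be a uniformly shifted regular grid with $K$ points. Suppose that the model is regular, and that its log-densities extend holomorphically in the states to a fixed strip, with uniformly bounded gradients. As a function of one state, $f_\theta$ is then bounded on the strip by a constant times its integral. Its Fourier coefficients decay geometrically, so $\lambda_t$ integrates it with relative error $\eta\le Ce^{-cK^{1/m}}$. Replacing the $\lambda_t$ by $\lambda$ one at a time gives $\Gamma_T\le(1+\eta)^T-1$. By Theorem~\ref{thm:error}, $O((\log T)^m(\log\log T)^d)$ particles give a vanishing error.

\section{Conclusion}

A higher-order Fisher kernel on histories lets sequential kernel herding learn a static parameter with $O((\log\log T)^{d_*})$ particles in regular finite-state models, and this order is optimal among unbiased particle filters. Our guarantees are averaged over the prior and assume exact arithmetic. We have not optimized the constants or tested the method numerically. For biased filters, the best exponent for trajectory sampling lies between $d_*/2$ and $d_*$, and we have not determined it. The lower bounds concern the evidence and the trajectory. They do not rule out tracking the normalized posterior alone with fewer particles.

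\clearpage
\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}

\section{Preliminary estimates}

The model is regular throughout. The positive constants $c,C$ depend only on the model and may change from line to line. We write $\ell_t(\theta):=\log f_\theta(x_{1:t})$. By (R2), $|\nabla\psi_v|\le6H(y_v)$ on $\Theta$, and the second and third derivatives of $\psi_v$ have norm at most $CH(y_v)^3$ there.

\subsection{The size-biased law}

Let $\nu$ be a nonnegative measure on $\X^t$ that depends on $(y_{1:t},u)$ and satisfies $\E_u[\nu]=\lambda^{\otimes t}$. By~\eqref{eq:unbiased}, the measure $\nu_t$ of an unbiased filter is an example. Define
\[
\Q^\nu(d\theta,dy_{1:t},du,dx):=\Pi(d\theta)\,dy_{1:t}\,\Pb(du)\,\nu(dx)\,f_\theta(x).
\]
Integrating out $u$, or integrating out $x$, gives two facts.
\begin{enumerate}[label=(Q\arabic*),leftmargin=3em]
\item Under $\Q^\nu$, the triple $(\theta,x_{1:t},y_{1:t})$ has the law of the model.
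\item Under $\Q^\nu$, the triple $(\theta,y_{1:t},u)$ has density $\nu(f_\theta)/L_t(\theta)$ with respect to $\Pb$.
\end{enumerate}
For an unbiased filter, let $R_t:=\hat L_t(\theta)/L_t(\theta)$. Given $(\theta,y_{1:t-1})$, the observation $y_t$ has density $L_t(\theta)/L_{t-1}(\theta)$. Also $\int\E_{u_t}[\hat L_t]\,dy_t=\hat L_{t-1}$. Hence $R_t$ is a $\Pb$-martingale for the filtration generated by $(\theta,y_{1:t},u_{1:t})$.

\subsection{Consequences of regularity}

Define
\[
V_t(\delta):=\delta\,|\nabla\ell_t(\theta)|+\delta^2\sum_{v\le t}H(y_v).
\]
By Taylor's formula and (R2),
\begin{equation}\label{eq:V}
|\ell_t(z)-\ell_t(\theta)|\le V_t(\delta)\qquad\text{for all }z\in\mathbb C^d\text{ with }|z-\theta|\le\delta<b.
\end{equation}

\begin{lemma}\label{lem:basic}
There is $\delta_1\in(0,b)$ such that the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item There are estimators $\bar\theta_t(y_{1:t})\in\Theta$ with $\Pb(\sqrt{t+1}\,|\bar\theta_t-\theta|>r)\le Ce^{-cr^2}$ for all $t\ge0$ and $r>0$.
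\item For $\delta\le\delta_1$, we have $\E[e^{2V_t(\delta)}]\le Ce^{Ct\delta^2}$.
\item Let $|\varphi(\theta,x_{v-1},x_v,x_{v+1},y_v)|\le H(y_v)^3$. The sum of $\varphi$ over $j$ consecutive indices $v$, or over $j$ consecutive odd indices, is within $C\sqrt j$ in $L^2$ of $j\,\E^{\mathrm{stat}}_\theta[\varphi]$.
\item Let $1\le r\le\delta_1\sqrt t$. With probability at least $1-Ce^{-r^2}$, we have $L_t(z)\ge e^{-Cr^2}L_t(\theta)$ for all $z\in\Theta$ with $|z-\theta|\le r/\sqrt t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We condition on $\theta$, which is almost surely interior to $\Theta$. By (R3), the chain forgets its initial state in total variation at a geometric rate that is uniform in $\theta$.

(a) Forgetting shows that the Doob martingale of $\sum_{v=0}^{t-l}g(y_{v+1:v+l})$ has bounded increments. It also shows that the mean of this sum is within $C$ of $(t-l+1)G(\theta)$. For $t\ge2l$, Azuma's inequality gives the stated tail for $|\bar g-G(\theta)|$, where $\bar g$ is the average of the terms. Let $\bar\theta_t$ be a measurable minimizer of $|G(\cdot)-\bar g|$ over $\Theta$. By (R4), $|\bar\theta_t-\theta|\le2|\bar g-G(\theta)|$. For $t<2l$, any point of the bounded set $\Theta$ will do.

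(b) The score $\nabla\ell_t(\theta)$ is a martingale, since (R2) permits differentiation under the integral. Its increments are bounded by $2H(y_v)$. For small $|\tau|$, each coordinate $Y$ of an increment satisfies
\[
\E[e^{\tau Y}\,|\,\text{past}]\le1+2\tau^2\,\E[H^2e^{2|\tau|H}\,|\,\text{past}]\le e^{C\tau^2}.
\]
Since $e^{|w|}\le\sum_{i,\pm}e^{\pm\sqrt d\,w_i}$, we get $\E[e^{4\delta|\nabla\ell_t|}]\le2d\,e^{Ct\delta^2}$ for small $\delta$. Likewise $\E[e^{4\delta^2H(y_v)}\,|\,\text{past}]\le e^{C\delta^2}$. The Cauchy-Schwarz inequality combines the two bounds.

(c) Each term has a bounded second moment, and its conditional mean given $x_{v-1}$ is a bounded function. By forgetting, the covariances decay geometrically in the lag, and the means converge geometrically to the stationary mean.

(d) Let $V=V_t(r/\sqrt t)$. By~\eqref{eq:V} and Jensen's inequality, for all such $z$,
\[
L_t(z)/L_t(\theta)=\E[f_z/f_\theta\,|\,\theta,y_{1:t}]\ge1/\E[e^V\,|\,\theta,y_{1:t}].
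\]
Now apply (b) and Markov's inequality.
\end{proof}

For $\sigma>0$, let $\Theta_\sigma$ be the set of $\theta\in\Theta$ for which some $d_*\times d_*$ principal submatrix of $\Sigma(\theta)$ is $\succeq\sigma\,\Id$.

\begin{lemma}\label{lem:rank}
If $d_*\ge1$, then $\Pi(\Theta_\sigma)\to1$ as $\sigma\to0$.
\end{lemma}

\begin{proof}
Let $w(\theta)$ be the change in $\nabla\psi_v(\theta)$ when $x_v$ is replaced by $x_v'$. The normalizing constant in $\psi_v$ cancels, so $w$ is holomorphic and bounded by $6H(y_v)$ on the neighborhood in (R2). The vector $\nabla\psi_v$ has conditional mean zero in $x_v$, and all densities are positive. Hence a vector lies in the kernel of $\Sigma(\theta)$ exactly when it is orthogonal to $w(\theta)$ for almost all $(x_{v-1},x_v,x_v',x_{v+1},y_v)$.

It follows that $\Sigma(\theta)$ has the same rank as the integral of $ww^\top/H^2$ against a fixed probability measure equivalent to $\lambda^{\otimes4}\otimes dy$. This integral is analytic in $\theta$, so its rank equals $d_*$ almost everywhere on $\Theta$. Finally, a positive semidefinite matrix of rank $d_*$ has a positive definite principal submatrix of that size.
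\end{proof}

\section{Proof for Theorem~\ref{thm:error}}

Take $\delta_0:=\delta_1/3$, and truncate the last epoch at $T$.

\paragraph{Reduction to one epoch.}
For $t\ge t_k$, let $\nu^{(k)}_t:=\nu_{t_k}\otimes\lambda_{t_k+1}\otimes\dots\otimes\lambda_t$. This is the measure we would obtain by making no reductions after time $t_k$. As $k$ increases, $\nu^{(k)}_T(f_\theta)$ goes from $L_T^\circ(\theta)$ to $\hat L_T(\theta)$. Since $y_{1:T}$ has density $Z_T$,
\[
\E[e_T]=\iint\E_u|\hat L_T-L_T|\,d\Pi\,dy_{1:T}
\le\Gamma_T+\sum_k\iint\E_u\big|(\nu_T^{(k+1)}-\nu_T^{(k)})(f_\theta)\big|\,d\Pi\,dy_{1:T}.
\]
Fix $k$, let $s=t_k$ and $n=n_k$, and let $t\le2s+1$ be the last time of the epoch. Put
\[
D_\xi(\theta):=(\nu_t-\nu_t^{(k)})(\one_\xi f_\theta).
\]
Then $(\nu_T^{(k+1)}-\nu_T^{(k)})(f_\theta)=\sum_\xi D_\xi(\theta)\beta_\xi$, where $\beta_\xi\ge0$ is the likelihood of $y_{t+1:T}$ given $x_t=\xi$, computed with the rules $\lambda_{t+1},\dots,\lambda_T$. Averaging $\beta_\xi$ over these rules and integrating over $y_{t+1:T}$ gives one. The $k$-th term is therefore at most
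\[
\Delta_k:=\iint\E_u\sum_\xi|D_\xi(\theta)|\,d\Pi\,dy_{1:t}.
\]

\paragraph{Using exactness.}
By~\eqref{eq:reduce}, \eqref{eq:invariance} and induction over the epoch, $\mu_t(\nu_t-\nu_t^{(k)})=0$. Let $a$ be the anchor nearest to $\theta$, so that $|a-\theta|\le\delta_0$. Let $f^{[n]}_\theta(x)$ be the Taylor polynomial of $f_\theta(x)$ of degree $n$ at $a$. Exactness gives
\[
D_\xi(\theta)=(\nu_t-\nu_t^{(k)})\big(\one_\xi(f_\theta-f_\theta^{[n]})\big).
\]

For $r>0$, set $\delta:=\min\{\delta_0,\,2r/\sqrt{s+1}\}$. Suppose first that $|a-\theta|\le\delta$. The function $\zeta\mapsto f_{a+\zeta(\theta-a)}(x)$ is holomorphic on the disc $|\zeta|\le2$. By~\eqref{eq:V}, its modulus there is at most $f_\theta(x)e^{V_t(3\delta)}$. Cauchy's estimates yield
\[
|f_\theta-f_\theta^{[n]}|\le2^{-n}f_\theta\,e^{V_t(3\delta)}.
\]
If instead $|a-\theta|>\delta$, then $|a_k-\theta|>2r/\sqrt{s+1}$, and we bound $|D_\xi|$ by $(\nu_t+\nu_t^{(k)})(\one_\xi f_\theta)$. The two cases give
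\begin{equation}\label{eq:Delta}
\Delta_k\le\sum_{\nu=\nu_t,\ \nu_t^{(k)}}\Big(\Q^\nu\big(|a_k-\theta|>2r/\sqrt{s+1}\big)+2^{-n}\,\E_{\Q^\nu}\big[e^{V_t(3\delta)}\big]\Big).
\end{equation}
By (Q1), Lemma~\ref{lem:basic}(b) and $t\delta^2\le8r^2$, each expectation is at most $Ce^{Cr^2}$.

\paragraph{The anchor is close to the parameter.}
Given $(u_{1:s},a_k)$, both $\nu_t$ and $\nu_t^{(k)}$ have mean $\nu_s\otimes\lambda^{\otimes(t-s)}$. Under either law in~\eqref{eq:Delta}, the marginal of $(\theta,a_k,y_{1:s},u_{1:s})$ is thus
\[
\hat L_s(\theta)\,\Pi(d\theta)\,\hat\Pi_s(da_k)\,dy_{1:s}\,\Pb(du_{1:s})
=\hat Z_s\,\hat\Pi_s(d\theta)\,\hat\Pi_s(da_k)\,dy_{1:s}\,\Pb(du_{1:s}).
\]
This is symmetric in $\theta$ and $a_k$. By (Q1), the pair $(a_k,y_{1:s})$ has the model law of $(\theta,y_{1:s})$, whatever errors were made in earlier epochs. Lemma~\ref{lem:basic}(a) applies to both pairs, and the triangle inequality through $\bar\theta_s$ bounds each probability in~\eqref{eq:Delta} by $Ce^{-cr^2}$.

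We obtain $\Delta_k\le Ce^{-cr^2}+C2^{-n}e^{Cr^2}$. Taking $r^2$ to be a small constant times $n+1$ gives $\Delta_k\le Ce^{-cn}$. Epoch $k$ starts at time $2^k$, so only $k\le\log_2T$ contributes. This proves the bound on $\E[e_T]$.

\paragraph{The remaining claims.}
We have $e_t=\E[\,|R_t-1|\;|\;y_{1:t},u_{1:t}]$. Since $R_t$ is a martingale, $e_t$ is a nonnegative submartingale, and Doob's inequality gives the maximal bound.

Given $(y_{1:T},u)$, the sample $(\theta^*,x^*_{1:T})$ has the conditional law of $(\theta,x_{1:T})$ under $\Q^{\nu_T}$. By (Q2), the marginal of $(y_{1:T},u)$ under $\Q^{\nu_T}$ has density $\hat Z_T/Z_T$ with respect to $\Pb$. The two joint laws are therefore at distance $\frac12\E|\hat Z_T/Z_T-1|\le\epsilon_T$, and (Q1) concludes the proof. \qed

\section{Proof for Theorem~\ref{thm:count}}

Fix a countable dense subset of $\Theta$. Since $\X$ is finite and all densities are positive, the following holds for almost every observation sequence: for every $\theta$ in this subset, every $v$ and all values of the states, $\nabla\psi_v(\theta)$ lies in the range of $\Sigma(\theta)$. Fix such a sequence.

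Let $x^{(0)},\dots,x^{(m)}$ be the trajectories of length $t$ that end in a given state, and set
\[
\Lambda(\theta):=\big(\log f_\theta(x^{(i)})-\log f_\theta(x^{(0)})\big)_{0\le i\le m}.
\]
We can pass from $x^{(0)}$ to $x^{(i)}$ by changing one state $x_v$ with $v<t$ at a time. Each change alters $\log f_\theta$ by the corresponding change in $\psi_v(\theta)$. Hence the Jacobian of $\Lambda$ has rank at most $d_*$ on the dense subset, and so on all of $\Theta$ by continuity.

This rank is locally constant on a dense open subset of the interior of $\Theta$. Near a point $a$ of that subset, the constant rank theorem gives a smooth map $\chi$ into $\R^{d_*}$ and smooth functions $F_i$ such that
\[
f_\theta(x^{(i)})=f_\theta(x^{(0)})\,F_i(\chi(\theta)).
\]
The vector $(\partial^\alpha f_a(x^{(i)}))_{|\alpha|\le n}$ is then the image of $(\partial^\beta F_i(\chi(a)))_{|\beta|\le n}$ under a linear map that does not depend on $i$. These vectors therefore span a space of dimension at most $\binom{n+d_*}{d_*}$. Minors are continuous in $a$, so the same bound holds at every $a\in\Theta$.

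Summing over anchors and final states, the features of $\kappa_t$ span a space of dimension at most $|\X|(|\A_*|+1)\binom{n+d_*}{d_*}$. Algorithm~\ref{alg:reduce} returns linearly independent features, which proves the first claim.

Finally, take $n_k=\lceil C'\log((k+2)/\epsilon)\rceil$. For a large constant $C'$, we have $C\sum_{k\ge0}e^{-cn_k}\le\epsilon^2$. Since $\Gamma_T=0$, Theorem~\ref{thm:error} with $\eta=\epsilon$ and $T\to\infty$ gives the probability bound. The particle count follows because time $t$ lies in an epoch $k\le\log_2t$. \qed

\section{Proof for Theorem~\ref{thm:unbiased}}

We show that the Hellinger affinity $\rho_t:=\E[\sqrt{R_t}]\le1$ loses a definite fraction each time $t$ doubles, until it is small.

Choose integers $n=n_T\to\infty$ with $n^{d_*}>N_T$ and $n=o(\log\log T)$. Fix $\epsilon>0$. By Lemma~\ref{lem:rank}, we can choose $\sigma$ with $\Pi(\Theta_\sigma)\ge1-\epsilon^2$. In this section, constants may also depend on $\sigma$. Let $s$ and $t=2s$ be powers of two in $[T^{1/8},T^{1/4}]$. For every constant $C$, we have $e^{Cn}=(\log T)^{o(1)}=t^{o(1)}$. All $o(1)$ terms below are uniform in $s$ and in the filter. We will prove that, for large $T$,
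\begin{equation}\label{eq:recursion}
\rho_t\le(1-e^{-Cn})\,\rho_s+e^{-Cn}\,(\epsilon+o(1)).
\end{equation}

\paragraph{Step 1: the loss over one doubling.}
Let $\bar\nu:=\nu_s\otimes\lambda^{\otimes(t-s)}$, which is the mean of $\nu_t$ over $u_{s+1:t}$. Write $\bar L(\theta):=\bar\nu(f_\theta)$, $\bar\Q:=\Q^{\bar\nu}$, $L:=L_t$ and $\hat L:=\hat L_t$. With respect to $d\omega:=\Pi(d\theta)\,dy_{1:t}\,\Pb(du)$, the laws of $(\theta,y_{1:t},u)$ under $\Pb$ and $\bar\Q$ have densities $L$ and $\bar L$. The Cauchy-Schwarz inequality in $y_{s+1:t}$ gives
\[
\bar\rho:=\int\sqrt{L\bar L}\,d\omega\le\rho_s .
\]
The event $\nu_s=0$ contributes to neither $\bar\rho$ nor $\rho_t$, so we discard it. Define
\[
\Xi:=\sqrt{L/\bar L}\,\Big(\sqrt{\hat L}-\sqrt{\bar L}\Big)^2 .
\]
Expanding the square and averaging $\hat L$ over $u_{s+1:t}$, we find
\begin{equation}\label{eq:loss}
\int\Xi\,d\omega=2(\bar\rho-\rho_t).
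\end{equation}

\paragraph{Step 2: a typical event.}
For $\theta\in\Theta_\sigma$, take the first set of $d_*$ coordinates on which $\Sigma(\theta)\succeq\sigma\,\Id$. In these coordinates, place the grid
\[
h_j:=j/\sqrt n,\qquad j\in\{1,\dots,n\}^{d_*},
\]
with the other coordinates zero. Let $\mathcal D$ be the set of sums $h_i+h_j$ of two points of one grid, over all coordinate sets of size $d_*$. This set is deterministic, it has at most $Cn^{d_*}$ elements, and they have norm at most $r:=2\sqrt{dn}$.

Write $\theta_h:=\theta+h/\sqrt t$. Let $S(x):=\nabla\ell_t(\theta)/\sqrt t$ be the normalized score of a trajectory. Let $I(\theta)$ be minus the stationary mean of one increment of $\nabla^2\ell_t(\theta)$; it is bounded on $\Theta$. Define two $n^{d_*}\times n^{d_*}$ matrices by
\[
\bar M_{ij}:=\bar\nu\big(f_\theta\,e^{(h_i+h_j)^\top S}\big),\qquad
\hat M_{ij}:=\nu_t\big(f_\theta\,e^{(h_i+h_j)^\top S}\big).
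\]
For a large constant $C_1$, let $\mathcal E$ be the set of $(\theta,y_{1:t},u)$ such that, for all $h\in\mathcal D$:
\begin{enumerate}[label=(E\arabic*),leftmargin=3em]
\item $\theta\in\Theta_\sigma$, $\theta_h\in\Theta$, and $L(\theta_h)\ge e^{-C_1n}L(\theta)$;
\item $\bar L(\theta_h)\le e^{C_1n}\bar L(\theta)$;
\item $(\bar\nu+\nu_t)\big(|f_{\theta_h}-f_\theta\,e^{h^\top S-h^\top I(\theta)h/2}|\big)\le t^{-1/4}\bar L(\theta)$;
\item $\bar M\succeq e^{-C_1n}\bar L(\theta)\,\Id$.
\end{enumerate}
By (R1) and Lemma~\ref{lem:basic}(d), condition (E1) fails with $\Pb$-probability at most $\epsilon^2+o(1)$. We now show that (E1) holds while another condition fails with $\bar\Q$-probability $o(1)$. By (Q1), Lemma~\ref{lem:basic} applies under $\bar\Q$. Put $V:=V_t(r/\sqrt t)$.

For (E2), inequality~\eqref{eq:V} gives $\bar L(\theta_h)/\bar L(\theta)\le\E_{\bar\Q}[e^V\,|\,\theta,y_{1:t},u]$. Lemma~\ref{lem:basic}(b) and Markov's inequality then suffice.

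For (E3), Taylor's formula and Lemma~\ref{lem:basic}(c) show that
\[
\big\|\ell_t(\theta_h)-\ell_t(\theta)-h^\top S+\tfrac12h^\top I(\theta)h\big\|_{L^2}\le Cr^3/\sqrt t .
\]
Both $\ell_t(\theta_h)-\ell_t(\theta)$ and $h^\top S-\frac12h^\top I(\theta)h$ are at most $V+Cr^2$ in absolute value. The mean value theorem, the Cauchy-Schwarz inequality and Lemma~\ref{lem:basic}(b) give
\[
\E\,\big|f_{\theta_h}/f_\theta-e^{h^\top S-h^\top I(\theta)h/2}\big|\le e^{Cn}/\sqrt t=t^{-1/2+o(1)}.
\]
Divide the left side of (E3) by $\bar L(\theta)$. By (Q1) for $\bar\nu$ and for $\nu_t$, the $\bar\Q$-mean of this ratio is at most twice the last display. Markov's inequality and a union bound over $\mathcal D$ settle (E3).

\paragraph{Step 3: the matrix $\bar M$ is well conditioned.}
Let $O$ be the set of the $t/4$ odd indices in $(s,t)$. Let $\mathcal C$ be generated by $(\theta,y_{1:t},u)$ and the states with indices outside $O$. The measure $\bar\nu$ is a product of copies of $\lambda$ after time $s$. Under $\bar\Q$ and given $\mathcal C$, the states $(x_v)_{v\in O}$ are therefore independent, with densities $e^{\psi_v(\theta)}$. Thus
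\[
S=\bar S+t^{-1/2}\sum_{v\in O}\nabla\psi_v(\theta),\qquad \bar S:=\E_{\bar\Q}[S\,|\,\mathcal C],
\]
where the summands are conditionally independent and centered.

Let $\Sigma'$ be the conditional covariance of $S$. By Lemma~\ref{lem:basic}(c) and $\E|S|^2\le C$, the $\mathcal C$-measurable event
\[
\mathcal E':=\Big\{\|\Sigma'-\Sigma(\theta)/4\|\le\sigma/8,\quad \sum_{v\le t}H(y_v)^3\le Ct,\quad|\bar S|\le\sqrt n\Big\}
\]
has probability $1-o(1)$. A centered variable with $|Y|\le B$ satisfies $|\log\E e^Y-\frac12\E Y^2|\le2B^3$, because its third central moment under any exponential tilt is at most $8B^3$ in absolute value. On $\mathcal E'$, we therefore have, for $h\in\mathcal D$,
\begin{equation}\label{eq:mgf}
\E_{\bar\Q}[e^{h^\top S}\,|\,\mathcal C]=\exp\big(h^\top\bar S+\tfrac12h^\top\Sigma'h+O(r^3/\sqrt t)\big).
\end{equation}
For $h=h_i+h_j$, the right side without its remainder equals
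\[
b_i\,b_j\exp\big(-\tfrac12(h_i-h_j)^\top\Sigma'(h_i-h_j)\big),\qquad
b_i:=e^{h_i^\top\bar S+h_i^\top\Sigma'h_i}\in[e^{-Cn},e^{Cn}].
\]

Let $W$ be a centered Gaussian vector in the $d_*$ chosen coordinates, with the corresponding block of $\Sigma'$ as covariance. The eigenvalues of this block lie in $[\sigma/8,C]$. So the density of $W$ is at least $e^{-Cn}$ on the cube $[-\pi\sqrt n,\pi\sqrt n]^{d_*}$. The functions $e^{\mathrm ih_j^\top(\cdot)}$ are orthogonal on this cube. For every real vector $w$, it follows that
\[
\sum_{i,j}w_iw_j\,e^{-\frac12(h_i-h_j)^\top\Sigma'(h_i-h_j)}
=\E\Big|\sum_jw_je^{\mathrm ih_j^\top W}\Big|^2\ge e^{-Cn}|w|^2 .
\]
The remainder in~\eqref{eq:mgf} changes the matrix by $t^{-1/2+o(1)}$ in operator norm, which is negligible. Hence the matrix with entries $\E_{\bar\Q}[e^{(h_i+h_j)^\top S}\,|\,\mathcal C]$ is $\succeq e^{-Cn}\Id$ on $\mathcal E'\cap\{\theta\in\Theta_\sigma\}$. It is always positive semidefinite. Averaging over the states, we get for $\theta\in\Theta_\sigma$
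\[
\bar M/\bar L(\theta)\succeq e^{-Cn}\,\bar\Q(\mathcal E'\,|\,\theta,y_{1:t},u)\,\Id .
\]
The conditional probability is at least $1/2$ outside an event of $\bar\Q$-probability $o(1)$. This settles (E4).

For any event $E$, we have $\int_E\sqrt{L\bar L}\,d\omega\le\sqrt{\Pb(E)\,\bar\Q(E)}$. Applying this to each way in which $\mathcal E$ can fail gives
\begin{equation}\label{eq:typical}
\int_{\mathcal E}\sqrt{L\bar L}\,d\omega\ge\bar\rho-\epsilon-o(1).
\end{equation}

\paragraph{Step 4: few particles force a loss.}
Each particle contributes a matrix of rank at most one to $\hat M$. Since $N_T<n^{d_*}$, the matrix $\hat M$ is singular. On $\mathcal E$, condition (E4) then shows that some entry of $\bar M-\hat M$ has absolute value at least $n^{-d_*}e^{-C_1n}\bar L(\theta)$. Let $h=h_i+h_j$ correspond to this entry. By (E3), for large $T$,
\[
|\hat L(\theta_h)-\bar L(\theta_h)|\ge\big(e^{-h^\top I(\theta)h/2}\,n^{-d_*}e^{-C_1n}-t^{-1/4}\big)\bar L(\theta)\ge e^{-Cn}\bar L(\theta).
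\]
If $p,q\ge0$ satisfy $|p-q|\ge\gamma$ and $\max(q,\gamma)\le B$, then $(\sqrt p-\sqrt q)^2\ge\gamma^2/(9B)$. Together with (E1) and (E2), this gives $\Xi(\theta_h)\ge e^{-Cn}\sqrt{L(\theta)\bar L(\theta)}$. Therefore
\[
\one_{\mathcal E}\sqrt{L(\theta)\bar L(\theta)}\le e^{Cn}\sum_{h\in\mathcal D}\one\{\theta_h\in\Theta\}\,\Xi(\theta_h).
\]
We integrate against $\omega$. By (R1), translating $\theta$ costs only a constant factor. Using~\eqref{eq:loss} and~\eqref{eq:typical}, we obtain
\[
\bar\rho-\epsilon-o(1)\le e^{Cn}(\bar\rho-\rho_t).
\]
Since $\bar\rho\le\rho_s$, this proves~\eqref{eq:recursion}.

\paragraph{Step 5: collapse of the evidence.}
From now on, let $t$ be the largest power of two not exceeding $T^{1/4}$. We can apply~\eqref{eq:recursion} at least $c\log T$ times, and $e^{-Cn}\log T\to\infty$. Hence $\limsup_T\rho_t\le\epsilon$. As $\epsilon$ was arbitrary, $\rho_t\to0$.

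Thus $R_t\to0$ in $\Pb$-probability. Let $\Q:=\Q^{\nu_T}$. By (Q2) and the martingale property,
\[
\Q(R_t\le2)=\E[R_t\one\{R_t\le2\}]\le\sqrt2\,\rho_t\to0 .
\]
It remains to replace $\theta$ by a function of the data. On $\Theta$, both $\log L_t$ and, when $\nu_t\ne0$, $\log\hat L_t$ are Lipschitz with constant $2\sum_{v\le t}H(y_v)$. By (Q1) and Lemma~\ref{lem:basic}(a), the product of this constant and $|\bar\theta_T-\theta|$ is $O(T^{-1/4})$ in probability, under both $\Pb$ and $\Q$. The event
\[
E:=\{\hat L_t(\bar\theta_T)\le L_t(\bar\theta_T)\}
\]
therefore satisfies $\Pb(E)\to1$ and $\Q(E)\to0$. It depends only on $(y_{1:T},u)$, so $\Q(E)=\E[\one_E\hat Z_T/Z_T]$. Markov's inequality now gives $\hat Z_T/Z_T\to0$ in probability. \qed

\section{Proof for Theorem~\ref{thm:any}}

We build a randomized test of $(x_{1:T},y_{1:T})$ that accepts the true trajectory and rejects the output of the filter. The test checks whether prefixes of the trajectory are compatible with what the data later reveal about $\theta$. It gives extra weight to the times at which $\theta$ turns out to have been unlikely.

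Choose $r=r_T\to\infty$ with $r^2=o(\log\log T)$ and $N_T=o(r^{d_*})$. Fix $\epsilon>0$, a number $\sigma\le1$ with $\Pi(\Theta_\sigma)\ge1-\epsilon$, and a large number $A$. Choose even times $\tau_0<\dots<\tau_J$ in $[\sqrt T,T]$ with $\tau_{k+1}\ge\tau_k\log T$ and $J\ge c\log T/\log\log T$. When $k<J$ is fixed, we write $t=\tau_k$. We denote Lebesgue measure by $|\cdot|$ and the Lebesgue density of $\Pi_t$ by $q_t$. All $o(1)$ terms are uniform in $k$.

\paragraph{Step 1: the weights.}
Let $B_k$ be the ball of radius $r/\sqrt t$ around $\bar\theta_t$. For a large constant $C_1$, call $k$ \emph{good} if
\[
B_k\subset\Theta,\qquad \sum_{v\le t}H(y_v)^3\le C_1t,\qquad q_t\ge e^{-C_1r^2}/|B_k|\ \text{ on }B_k .
\]
This event depends only on $y_{1:t}$. We claim that it has probability $1-o(1)$. The first two conditions follow from (R1) and Lemma~\ref{lem:basic}(a,c).

For the third, Lemma~\ref{lem:basic}(a,d) shows that, with probability $1-o(1)$, we have $\theta\in B_k$ and $L_t\ge e^{-Cr^2}L_t(\theta)$ on $B_k\cap\Theta$. So, for $y_{1:t}$ in a set of probability $1-o(1)$, the values of $\theta$ with these two properties have posterior mass at least $1/2$. One of them has $q_t(\theta)\ge1/(4|B_k|)$. Comparing with this point and using (R1) proves the claim.

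Using fresh randomness, draw $\vartheta_k\sim\Pi_{\tau_{k+1}}$, and define
\[
F_k:=\frac{\one\{k\text{ good},\ \vartheta_k\in B_k\}}{|B_k|\,q_t(\vartheta_k)}\ \le\ e^{C_1r^2}=(\log T)^{o(1)}.
\]
Let $\mathcal F_k$ be generated by $y_{1:\tau_k}$, $u$ and $\vartheta_0,\dots,\vartheta_{k-1}$. By the tower property of posteriors, $\vartheta_k$ has law $\Pi_{\tau_k}$ given $\mathcal F_k$. For any $\mathcal F_k$-measurable set $D\subset B_k$, it follows that
\begin{equation}\label{eq:uniform}
\E[F_k\one\{\vartheta_k\in D\}\,|\,\mathcal F_k]=\one\{k\text{ good}\}\,|D|/|B_k| .
\end{equation}
Each $F_k$ is $\mathcal F_{k+1}$-measurable. So the variables $F_k-\one\{k\text{ good}\}$ are martingale differences with variance at most $(\log T)^{o(1)}$. Hence $\bar F:=J^{-1}\sum_{k<J}F_k\to1$ in $L^1$.

\paragraph{Step 2: the test.}
For a trajectory $x$, let $\Psi_k(z):=\sum_{v<t,\ v\text{ odd}}\psi_v(z)$. Suppose that $k$ is good, and that some fixed $d_*\times d_*$ principal block of $\nabla^2\Psi_k$ is $\preceq-\frac{\sigma t}{4}\Id$ throughout $B_k$. In this case, set
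\[
D_k(x):=\{z\in B_k:\ |\nabla\Psi_k(z)|\le2A\sqrt t\}.
\]
Otherwise, set $D_k(x):=\emptyset$. This set depends only on $(x_{1:t},y_{1:t})$. By strong concavity, each of its slices parallel to the $d_*$ coordinates of the block has diameter at most $16A/(\sigma\sqrt t)$. Thus
\begin{equation}\label{eq:volume}
|D_k(x)|/|B_k|\le C\big(A/(\sigma r)\big)^{d_*}.
\end{equation}
The test accepts $x$ when
\[
U(x):=\frac1J\sum_{k<J}F_k\,\one\{\vartheta_k\in D_k(x)\}>\frac12 .
\]

\paragraph{Step 3: the output of the filter is rejected.}
The prefix $x^*_{1:\tau_k}$ is one of the at most $N_T$ trajectories held at time $\tau_k$, and these are $\mathcal F_k$-measurable. Apply~\eqref{eq:uniform} to the union of their sets $D_k$. By~\eqref{eq:volume},
\[
\E[U(x^*)]\le CN_T\big(A/(\sigma r)\big)^{d_*}\to0 .
\]

\paragraph{Step 4: the true trajectory is accepted.}
Let $x$ be the true trajectory. Given $(\theta,y_{1:T},\vartheta_k)$ and the states other than the odd ones before $t$, the summands of $\nabla\Psi_k(\theta)$ are independent and centered. When $k$ is good, the conditional second moment of $\nabla\Psi_k(\theta)$ is at most $36\sum_{v\le t}H(y_v)^2\le Ct$. Since $\E[F_k]\le1$, Chebyshev's inequality gives
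\begin{equation}\label{eq:cheb}
\E\big[F_k\,\one\{|\nabla\Psi_k(\theta)|>A\sqrt t\}\big]\le C/A^2 .
\end{equation}

Next, outside an event of probability $O(T^{-c})$, we have
\begin{equation}\label{eq:close}
|\vartheta_k-\theta|\le1/\sqrt t\qquad\text{and}\qquad\big\|\nabla^2\Psi_k(\theta)+\tfrac t2\Sigma(\theta)\big\|\le\sigma t/8 .
\end{equation}
The first bound follows from Lemma~\ref{lem:basic}(a) at time $\tau_{k+1}\ge t\log T$, because $(\vartheta_k,y_{1:\tau_{k+1}})$ has the same law as $(\theta,y_{1:\tau_{k+1}})$. The second follows from Lemma~\ref{lem:basic}(c) and the information identity $\E^{\mathrm{stat}}_\theta[\nabla^2\psi_v]=-\Sigma(\theta)$. Since $F_k\le(\log T)^{o(1)}$, the exceptional event contributes $o(1)$ to $\E[F_k]$.

Suppose that $F_k>0$, that $\theta\in\Theta_\sigma$, that~\eqref{eq:close} holds, and that $|\nabla\Psi_k(\theta)|\le A\sqrt t$. Then $B_k$ lies within distance $(2r+1)/\sqrt t$ of $\theta$. The third derivative of $\Psi_k$ is bounded by $Ct$ on $\Theta$. For large $T$, it follows that $\|\nabla^2\Psi_k+\frac t2\Sigma(\theta)\|\le\sigma t/4$ on $B_k$, so the concavity condition of Step~2 holds. Moreover, if $A\ge C$,
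\[
|\nabla\Psi_k(\vartheta_k)|\le A\sqrt t+Ct\,|\vartheta_k-\theta|\le2A\sqrt t .
\]
Hence $\vartheta_k\in D_k(x)$. Combining this with~\eqref{eq:cheb} and $\bar F\to1$ in $L^1$, we obtain
\[
\E[\bar F-U(x)]\le\E[\bar F\,\one\{\theta\notin\Theta_\sigma\}]+C/A^2+o(1)\le\epsilon+C/A^2+o(1).
\]

Since $\bar F-U(x)\ge0$, the test accepts the true trajectory with probability at least $1-4(\epsilon+C/A^2)-o(1)$. By Step~3, it accepts $x^*$ with probability $o(1)$. The lower limit of the total variation distance is thus at least $1-4(\epsilon+C/A^2)$. Letting $A\to\infty$ and $\epsilon\to0$ completes the proof. \qed

\end{document}
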